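# How Often Must Rational Closure Call the Classical Reasoner? Tight Round Bounds for Subsumption in Defeasible DL-Lite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini and Straccia reduce Rational Closure (RC) in DL-Lite to calls to a classical reasoner. With $d$ defeasible inclusions, their procedure makes $\Theta(d^3)$ subsumption tests in $\Theta(d^2)$ successive rounds in the worst case. We determine how far this can be improved when the TBox is accessible only through a Horn DL-Lite reasoner. With rounds of sufficiently large polynomial size, defeasible subsumption takes exactly $\Theta(d/\log d)$ rounds. The lower bound uses no complexity assumption, allows randomisation, and holds even if each call returns the answers to all conjunctive queries. Satisfiability is exponentially cheaper: it takes between $\Omega(\log d/\log\log d)$ and $O(\log d)$ rounds. For the core language, with unrestricted access to the TBox, defeasible subsumption is P-complete while satisfiability is NL-complete.

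## 1 Introduction

*Rational Closure* (RC) [18, 22] gives a meaning to statements that admit exceptions. One attraction of RC for Description Logics is that it can be implemented on top of an existing classical reasoner [3, 6].

Casini and Straccia [5] develop such a *plug-in architecture* for $\textit{DL-Lite}^{\mathcal H}_{core}$ and $\textit{DL-Lite}^{\mathcal H}_{horn}$, called *core* and *Horn* below. They argue that defeasibility adds little cost in these languages. All their reasoning services first rank the $d$ defeasible inclusions, and they bound this step by $O(d^3)$ subsumption tests.

This raises two questions. How much of the dialogue with the classical reasoner is unavoidable? One might hope to pack many tests into a large ABox and finish after a few calls. And can the polynomial bound for core be lowered to NL, the complexity of its classical version?

Our results are the following. In items 1–3 the TBox is accessed only through the reasoner. Calls are grouped into *rounds*, and $s\ge d$ bounds the total size of the calls in a round.

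1. Defeasible subsumption and instance checking in Horn need $\Omega(d/\log s)$ rounds, even without roles (Theorem 1). For subsumption, $O(\log d+d/\log s)$ rounds suffice once $s$ exceeds a fixed polynomial in the size of the defeasible inclusions and the query (Theorem 3).
2. Satisfiability in Horn needs $\Omega(\log d/\log\log s)$ rounds, and $O(\log d)$ rounds of polynomial size suffice (Theorems 2 and 3).
3. The ranking can be computed with an expected $O(d\log^2 d)$ subsumption tests, and $\Omega(d\log d)$ such tests are necessary (Theorem 4).
4. In core, defeasible subsumption and instance checking are P-complete in combined complexity, while satisfiability is NL-complete (Theorem 5).

Classically, subsumption reduces to a single satisfiability check. Under RC the two problems separate: unconditionally for plug-in procedures in Horn, and in core unless NL = P. None of these results concerns data complexity.

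Section 2 fixes the definitions and the cost model. Section 3 gives the lower bounds, Section 4 the procedures, and Section 5 the results for core. Section 6 discusses related work and Section 7 concludes. The proofs are in the appendices.

## 2 Background

> **Overview.** Sections 2.1 and 2.2 recall the languages and the ranking. Section 2.3 turns the plug-in architecture into a cost model.

### 2.1 Defeasible DL-Lite

A *role* is a role name or its inverse. A *basic concept* is a concept name or has the form $\exists R$ for a role $R$. A non-empty set $X$ of basic concepts is read as their conjunction.

A Horn *TBox* $\mathcal T$ contains positive inclusions $X\sqsubseteq B$, negative inclusions $X\sqsubseteq\neg B$ or $X\sqsubseteq\bot$, and role inclusions $R\sqsubseteq S$. As in [5], each role inclusion comes with $\exists R\sqsubseteq\exists S$ and $\exists R^-\sqsubseteq\exists S^-$. An *ABox* $\mathcal A$ contains assertions $a{:}A$ and $(a,b){:}P$.

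A *defeasible inclusion* (DI) $e$ is written $X\leadsto A$, where $A$ is a concept name. It says that typical instances of $\mathrm{ant}(e)=X$ belong to $\mathrm{con}(e)=A$. A knowledge base (KB) is a triple $\langle\mathcal T,\mathcal D,\mathcal A\rangle$, where $\mathcal D$ is a set of $d\ge2$ DIs. In core, every left-hand side is a single concept.

Sizes count occurrences of names, and logarithms are binary.

### 2.2 Rational Closure

For $E,Z\subseteq\mathcal D$ and a fresh concept name $\delta$, let
$$E^\delta=\{\mathrm{ant}(e)\sqcap\delta\sqsubseteq\mathrm{con}(e)\mid e\in E\},\qquad \mathcal T_Z=\mathcal T\cup\{\mathrm{ant}(e)\sqsubseteq\bot\mid e\in Z\}.$$
A set $X$ is *exceptional* for $(\mathcal T_Z,E)$ if $\mathcal T_Z\cup E^\delta\models X\sqcap\delta\sqsubseteq\bot$. A DI is exceptional if its antecedent is.

The procedure `ComputeRanking.Horn` of [5] starts with $Z=\emptyset$. One *pass* computes
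$$E_0=\mathcal D\setminus Z,\qquad E_{i+1}=\{e\in E_i\mid e\text{ is exceptional for }(\mathcal T_Z,E_i)\}$$
until the sequence stabilises. If the limit is non-empty, it is added to $Z$ and a new pass begins.

We write $Z^*$ for the final $Z$, put $\mathcal T^*=\mathcal T_{Z^*}$, and let $E_i$ refer to the last pass. The DIs in $Z^*$ have infinite rank. The *rank* of any other $e$ is the largest $i$ with $e\in E_i$. We use the semantics only through the following facts.

**Proposition 1** ([3]; [5, Section 3]).

1. *$X\leadsto A$ is in the RC iff either $\mathcal T^*\models X\sqsubseteq\bot$, or $\mathcal T^*\cup E_r^\delta\models X\sqcap\delta\sqsubseteq A$ for the least $r$ such that $X$ is not exceptional for $(\mathcal T^*,E_r)$.*
2. *$\langle\mathcal T,\mathcal D,\mathcal A\rangle$ is satisfiable iff $\langle\mathcal T^*,\mathcal A\rangle$ is.*
3. *A satisfiable KB with ABox $\{a{:}B\}$ entails $a{:}A$ under RC iff $B\leadsto A$ is in the RC.*

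The problem in item 1 is *defeasible subsumption*.

**Example 1.** The *clock* of length $L$ consists of the DIs $c_\ell=(Q_\ell\leadsto F_\ell)$ for $0\le\ell\le L$, and the inclusions
$$Q_\ell\sqsubseteq Q_{\ell-1},\qquad F_\ell\sqsubseteq\neg F_{\ell-1}\qquad(1\le\ell\le L).$$
Here $c_\ell$ has rank $\ell$. Now add $G_0\sqsubseteq\bot$ and, for $1\le i\le L$,
$$G_i\leadsto H_i,\qquad H_i\sqsubseteq\exists P_i,\qquad\exists P_i^-\sqsubseteq G_{i-1}.$$
Pass $i$ moves only $G_i\leadsto H_i$ to $Z$, and every pass ranks the whole clock again. So the procedure of [5] makes $\Theta(d^3)$ tests and computes $\Theta(d^2)$ sets $E_i$ one after another.

### 2.3 Plug-in Procedures

**Definition 1.** A *plug-in procedure* is given $\mathcal D$, $\mathcal A$ and the query, but not $\mathcal T$.

- A *call* consists of a Horn TBox $\mathcal T'$ and a non-empty ABox $\mathcal A'$. They may use any names, including those of $\mathcal T$.
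- The *reply* says whether $\langle\mathcal T\cup\mathcal T',\mathcal A'\rangle$ is satisfiable. If it is, the reply also gives the certain answers to all conjunctive queries.
- A *round* is a set of calls submitted together. The *budget* $s$ bounds their total size.

Computation between rounds is unrestricted. A randomised procedure *decides* a problem if it is correct with probability at least $2/3$ on every instance.

A *test* is a yes/no question $\mathcal T\cup\mathcal T'\models X\sqsubseteq C$. One call answers it, using a fresh name $G$, the inclusions $G\sqsubseteq B$ for $B\in X$, and the assertion $a{:}G$. (For $C=\neg B$, add $B$ to $X$.) The Horn procedures of [5] for ranking and subsumption are thus plug-in procedures.

## 3 Lower Bounds for Plug-in Procedures

> **Overview.** Section 3.1 shows that ranks evaluate layered circuits. Section 3.2 builds TBoxes that disclose one level of secrets per round. Section 3.3 combines the two.

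### 3.1 Circuits in the Ranking

A *layered system* consists of:

- disjoint sets $V_0,\dots,V_L$ of gates;
- a set $\mathrm{in}(v)\subseteq V_{\ell-1}$ of inputs for each $v\in V_\ell$ with $\ell\ge1$;
- a set $I\subseteq V_0$;
- a family of *forbidden sets* of gates, each of size at least two.

A gate in $V_0$ is *on* if it belongs to $I$. Any other gate $v$ is *on* if some forbidden set is contained in $\{v\}\cup\{u\in\mathrm{in}(v)\mid u\text{ is on}\}$.

The KB of the system contains the clock of length $L$, a DI $e_v=(B_v\leadsto A_v)$ for each gate, and
$$\begin{aligned}
B_v&\sqsubseteq Q_\ell &&(v\in V_\ell), & A_v&\sqsubseteq B_u&&(u\in\mathrm{in}(v)),\\
A_v&\sqsubseteq\neg F_0&&(v\in I), &\{A_u\mid u\in S\}&\sqsubseteq\bot&&(S\text{ forbidden}).
\end{aligned}$$

**Lemma 1.** *In this KB, $Z^*=\emptyset$. For $v\in V_\ell$, the rank of $e_v$ is $\ell+1$ if $v$ is on and $\ell$ otherwise. For $v\in V_L$, the DI $B_v\leadsto F_L$ is in the RC iff $v$ is off.*

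**Example 2.** Let $V_0=\mathrm{in}(v)=\{u,w\}$ and $V_1=\{v\}$, and forbid $\{u,w\}$. If $I=\{u,w\}$, both $e_u$ and $e_w$ survive into $E_1$, and their conflict pushes $e_v$ to rank 2. If $I=\{u\}$, there is no conflict in $E_1$ and $e_v$ has rank 1. So $v$ is an AND gate.

### 3.2 Locked TBoxes

A *lock* $\lambda$ of width $k$ has $2k$ concept names $A_{\lambda,p,b}$ of its own, called *rails*, with positions $1\le p\le k$ and $b\in\{0,1\}$. The two rails at a position are *complementary*. A *secret* $x_\lambda\in\{0,1\}^k$ *selects* the rails in
$$\mathrm{key}(\lambda)=\{A_{\lambda,p,x_\lambda[p]}\mid 1\le p\le k\}.$$

**Definition 2.** A *locked TBox* is specified by the following public data:

- a set $\Lambda$ of locks of width $k$, each with a level in $\{0,\dots,L\}$, which is also the level of its rails;
- a role-free TBox $\mathcal T_{pub}$ that contains a disjointness axiom for each pair of complementary rails;
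- a set of *wired* rails. Each wired rail $A$ has a role-free *output* concept $C_A$. If its level is positive, it also has a *guard* $g(A)$, which is a lock one level lower.

For given secrets, the TBox is $\mathcal T_{pub}$ together with the *secret axioms*
$$\{A\}\cup\mathrm{key}(g(A))\sqsubseteq C_A\qquad(A\text{ wired and selected}),$$
where the key is omitted at level 0.

To learn whether a rail is selected, a call must present the key of its guard. It cannot try all keys on one individual, since complementary rails are disjoint.

**Lemma 2.** *Choose the secrets uniformly and independently, and fix one bit of a secret of level $L$. A plug-in procedure with at most $L$ rounds and budget $s$, whose input does not depend on the secrets, outputs that bit with probability at most $\frac12+2sL|\Lambda|2^{-k}$.*

### 3.3 Subsumption and Satisfiability

In both theorems, $s\ge d$ and $k=\lceil\log(16sd^2)\rceil$.

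**Theorem 1.** *Every plug-in procedure with budget $s$ that decides defeasible subsumption for Horn KBs with $d$ DIs needs, in the worst case, at least*
$$\left\lfloor\frac{d}{2k+1}\right\rfloor$$
*rounds, hence $\Omega(d/\log s)$ rounds. This holds for randomised procedures, role-free TBoxes of size $O(d\log s)$, and DIs between concept names. It also holds for instance checking over an ABox with one assertion.*

In particular, $\Omega(d/\log d)$ calls are needed when calls have polynomial size.

**Theorem 2.** *Every plug-in procedure with budget $s$ that decides satisfiability of Horn KBs with $d$ DIs needs, in the worst case, more than $\log(d/2)/\log(2k)$ rounds, hence $\Omega(\log d/\log\log s)$ rounds. This holds for randomised procedures and role-free KBs.*

## 4 Procedures that Approach the Bounds

> **Overview.** The DIs split into blocks that form an acyclic graph. This graph determines the infinite ranks and leaves one bit of choice for each finite rank. It can be found in logarithmically many rounds.

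### 4.1 Blocks

For $E\subseteq\mathcal D$, let $\mathrm{cl}_E(X)$ be the least set $Y\supseteq X$ of basic concepts over the signature such that

- $B\in Y$ whenever $\mathcal T\models Y\sqsubseteq B$, and
- $\mathrm{con}(f)\in Y$ whenever $f\in E$ and $\mathrm{ant}(f)\subseteq Y$.

A non-empty $K\subseteq\mathcal D$ is *cohesive* if $\mathrm{ant}(f)\subseteq\mathrm{cl}_K(\mathrm{ant}(e))$ for all $e,f\in K$. All these closures are then one set $M_K$. It consists of the $\mathcal T$-consequences of $Y_K$, the set of basic concepts occurring in $K$.

Suppose $\mathcal D$ is partitioned into cohesive *blocks*. A block $K'\ne K$ is a *child* of $K$ if $M_K$ is $\mathcal T$-satisfiable and contains the antecedent of a member of $K'$. The partition is a *decomposition* if the child relation is acyclic.

**Proposition 2.** *Fix a decomposition.*

1. *$Z^*$ is the least union $Z$ of blocks that contains every block $K$ with $\mathcal T_Z\models M_K\sqsubseteq\bot$.*
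2. *Let $K$ be a block outside $Z^*$. Its children are outside $Z^*$, and its members share one rank. That rank is 0 if $K$ has no child. Otherwise it is $\mu$ or $\mu+1$, where $\mu$ is the largest rank of a child.*

Item 1 removes the need for repeated passes. Item 2 allows each block to be tested for exceptionality at most twice.

### 4.2 Rounds and Tests

Let $m$ be the total size of $\mathcal D$, $\mathcal A$ and the query.

**Theorem 3.** *There is a constant $c$ such that, for every budget $s\ge cm^3$, deterministic plug-in procedures for Horn KBs can*

1. *decide satisfiability in $\lfloor\log d\rfloor+3$ rounds;*
2. *compute all ranks and decide defeasible subsumption in $O(\log d+d/\log s)$ rounds, using only tests.*

Together with Theorem 1, this gives the exact trade-off.

**Corollary 1.** *Suppose the antecedents of the DIs and of the query are single concepts. For a suitable constant $c'$ and all budgets $c'd^3\le s\le 2^{d/\log d}$, defeasible subsumption over Horn TBoxes takes $\Theta(d/\log s)$ rounds, with or without randomisation.*

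The measure used in [5], the total number of tests, also drops from cubic to almost linear.

**Theorem 4.** *A randomised plug-in procedure that never errs computes all ranks of a Horn KB with an expected $O(d\log^2d)$ tests. Every error-free procedure that computes the ranks using only tests needs at least $\log d!$ of them in expectation on some role-free core KB.*

## 5 Computational Complexity of the Core Language

> **Overview.** Here the whole KB is part of the input and the algorithm is unrestricted. Satisfiability keeps its classical complexity. Subsumption does not, unless NL = P.

Classical satisfiability and subsumption in core are NL-complete [1]. For their defeasible versions and for instance checking, [5] proves membership in P.

**Theorem 5.** *For defeasible core KBs, in combined complexity and under logspace reductions:*

1. *defeasible subsumption and instance checking are P-complete. Hardness holds without roles, with $Z^*=\emptyset$, and with at most one assertion;*
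2. *satisfiability is NL-complete.*

## 6 Related Work

Pearl's ranking procedure [22] uses quadratically many propositional satisfiability tests. The version with repeated passes, needed because of roles, appears in [3]. Casini, Straccia and Meyer [6] adapt it to $\mathcal{EL}_\bot$, and the cubic analysis of [5] follows theirs. We know of no earlier lower bound on calls to a DL-Lite reasoner for RC.

The closest complexity results are those of Eiter and Lukasiewicz [7]. They show that z-entailment, the propositional form of RC, is P-complete for Horn KBs. Classical Horn reasoning is already P-complete, whereas the hardness in Theorem 5 comes from the ranking alone. They also show that parallel calls to an NP oracle decide general propositional z-entailment. This does not conflict with Theorem 1, where calls must be DL-Lite KBs.

Several of our tools have precedents.

- Ganardi and Lohrey [9] reduce monotone circuit evaluation to Strahler numbers of acyclic graphs. Lemma 1 uses the same kind of encoding, in which a truth value is a small offset in a number that grows with depth.
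- Hiding random layers so that a round uncovers only one is a standard method for adaptivity lower bounds [2, 14]. Here the reasoner also performs deduction inside a call, so Lemma 2 must prevent it from assembling the next key itself.
- That cyclically connected defaults behave as a unit goes back to the Loop rule [17] and to Pearl's consistency criterion for inheritance networks [21].
- The procedures of Section 4 borrow Borůvka-style halving [20], path-based search for strong components [8], and the idea of watched literals [19].

## 7 Conclusion and Future Work

**Contribution.** The cubic number of tests in the plug-in architecture can be brought down to almost linear. With rounds of sufficiently large polynomial size, Horn subsumption takes $\Theta(d/\log d)$ rounds, while satisfiability takes at most logarithmically many. In core, the polynomial bound improves to NL for satisfiability, and it does not for subsumption unless NL = P.

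**Future Work.** Two gaps remain: a factor $\log\log d$ in the rounds needed for satisfiability at polynomial budget, and a factor $\log d$ in Theorem 4. We also do not know whether the upper bound of Theorem 4 can be reached deterministically.

## Appendix A. Auxiliary Facts for Section 2: Background

We recall the canonical model of a classical Horn KB [4, 5, 16]. Let $Y^\circ$ be the closure of $Y$ under the positive concept inclusions.

The *seed* of an individual is the set of basic concepts that the ABox asserts of it, including those given by role assertions. Its *type* is the closure of its seed. Every element whose type contains $\exists R$ receives a fresh $R$-successor with seed $\{\exists R^-\}$ and type $\{\exists R^-\}^\circ$. Roles are closed under the role inclusions.

In this interpretation each element satisfies exactly the basic concepts in its type. The KB is satisfiable iff no element's type violates a negative inclusion. In that case the interpretation is a model and maps homomorphically into every model. The same construction, started from one element with seed $Y$, decides the satisfiability and the consequences of a set $Y$.

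**Lemma A.1.**

1. *$B\in\mathrm{cl}_E(X)$ iff $\mathcal T\cup E^\delta\models X\sqcap\delta\sqsubseteq B$.*
2. *$X$ is exceptional for $(\mathcal T_Z,E)$ iff $\mathcal T_Z\models\mathrm{cl}_E(X)\sqsubseteq\bot$.*
3. *$\mathcal T_Z\models Y\sqsubseteq\bot$ iff $\mathcal T\models Y\sqsubseteq\bot$ or $\mathcal T_{\{f\}}\models Y\sqsubseteq\bot$ for some $f\in Z$.*
4. *For non-empty $F\subseteq\mathcal D$, one test decides whether $\mathrm{cl}_E(X)$ contains the antecedent of some member of $F$.*

*Proof.* Let $W$ be the closure of $X$ under the positive inclusions and the rules in $E$. The name $\delta$ never reaches a successor. So the canonical model of $X\sqcap\delta$ under $\mathcal T_Z\cup E^\delta$ is that of $W$ under $\mathcal T_Z$, with $\delta$ added at the root. If $W$ is $\mathcal T$-satisfiable, then $W=\mathrm{cl}_E(X)$. Otherwise $\mathrm{cl}_E(X)$ contains all basic concepts and is unsatisfiable too. This gives items 1 and 2.

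Negative inclusions do not change types, which gives item 3. For item 4, add $\mathrm{ant}(f)\sqsubseteq G$ for all $f\in F$, with $G$ fresh, and test $X\sqcap\delta\sqsubseteq G$. ∎

Call $Z$ *stable* if there is no non-empty $E\subseteq\mathcal D\setminus Z$ all of whose members are exceptional for $(\mathcal T_Z,E)$.

**Lemma A.2.** *$Z^*$ is the least stable set.*

*Proof.* Exceptionality is monotone in $Z$ and in $E$. A set violating the stability of $Z^*$ would therefore survive the whole last pass, whose limit is empty. So $Z^*$ is stable.

Let $Z$ be stable. Suppose a pass starts with $Z'\subseteq Z$ and has limit $E$. All members of $E$ are exceptional for $(\mathcal T_Z,E)$. Since $\mathcal T_Z$ entails $Z^\delta$, they are also exceptional for $(\mathcal T_Z,E\setminus Z)$. Stability gives $E\subseteq Z$. By induction on the passes, $Z^*\subseteq Z$. ∎

## Appendix B. Proofs of Section 3: Lower Bounds

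**Proof of Lemma 1.** Put $\rho(c_\ell)=\ell$. For $v\in V_\ell$, put $\rho(e_v)=\ell+1$ if $v$ is on and $\rho(e_v)=\ell$ otherwise. We show by induction that the first pass has $E_i=\{e\mid\rho(e)\ge i\}$. This is clear for $i=0$. Assume it for $i$, and chain forward from each antecedent in $E_i$.

- For $\ell>i$, $Q_\ell$ yields both $F_\ell$ and $F_{\ell-1}$. So $c_\ell$ is exceptional, and so is $e_v$ for every $v\in V_\ell$.
- $Q_i$ yields only $Q_0,\dots,Q_i,F_i$. So $c_i$ is not exceptional.
- Let $v\in V_{i-1}$ be on. No DI of a gate in layer $i-2$ belongs to $E_i$. Thus $B_v$ yields no $F$-name, and $A_v$ is its only $A$-name. Forbidden sets have at least two members, so $e_v$ is not exceptional.
- Let $v\in V_i$. The only $F$-name that $B_v$ yields is $F_i$. Its $A$-names are $A_v$ and the $A_u$ for inputs $u$ that are on. A negative inclusion is violated iff $i=0$ and $v\in I$, or these gates include a forbidden set. So $e_v$ is exceptional iff $v$ is on.

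This proves the claim for $i+1$. As $E_{L+2}=\emptyset$, we get $Z^*=\emptyset$ and the stated ranks.

Finally let $v\in V_L$. If $v$ is off, $B_v$ is evaluated in $E_L$, where it yields $F_L$. If $v$ is on, it is evaluated in $E_{L+1}$, where it yields no $F$-name. ∎

**Proof of Lemma 2.** Fix the procedure's coins and number the rounds $0,\dots,L-1$. We may assume that it respects its bounds and gives an output on every sequence of replies, by stopping it otherwise.

Let $\mathcal T^j$ be $\mathcal T_{pub}$ together with the secret axioms of the rails of level at most $j$. It depends only on secrets of level at most $j$. In the *ideal run*, round $j$ is answered with $\mathcal T^j$ in place of $\mathcal T$. The calls of round $j$ in this run are independent of all secrets of level at least $j$. Its output is independent of the secrets of level $L$, so it is correct with probability $1/2$.

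Call the ideal run *bad* if, for some $j$, a call of round $j$ is satisfiable with $\mathcal T^j$ and its canonical model has a type containing the key of a lock of level at least $j$.

*Claim 1. If the ideal run is not bad, it coincides with the real run.*

By induction, assume the two runs make the same calls in round $j$. A call that is unsatisfiable with $\mathcal T^j$ is unsatisfiable with $\mathcal T$. For any other call, take its canonical model under $\mathcal T^j$. Each axiom of $\mathcal T\setminus\mathcal T^j$ has a key of level at least $j$ on its left, so it holds vacuously there. Hence this is also a model under $\mathcal T$, and it maps homomorphically into every such model. The certain answers are therefore the same.

*Claim 2. The ideal run is bad with probability at most $2sL|\Lambda|2^{-k}$.*

Fix a round $j$, a lock $\lambda$ of level at least $j$, and all secrets except $x_\lambda$. This fixes the calls of round $j$. Since $\mathcal T$ has no roles, they have at most $2s$ seeds in total: one per individual and two per role name in each call.

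Fix one seed $Y$, belonging to a call with TBox $\mathcal T'$. Let $W(y)$ be the closure of $Y$ under the positive inclusions of $\mathcal T^j\cup\mathcal T'$ when $x_\lambda=y$. Say that $y$ *wins* if $W(y)$ contains the key given by $y$ and no complementary rails of $\lambda$. We show that at most one $y$ wins.

Suppose $y\ne y'$ both win. Call a rail of $\lambda$ *disputed* if $y$ and $y'$ differ at its position. An axiom that is present for $y$ but not for $y'$ has a disputed rail on its left. Indeed, it either belongs to a disputed rail or has $\lambda$ as its guard.

Derive $W(y)$ one concept at a time, starting with the seed, and stop at the first disputed rail $A$. Such a rail appears because $y$ wins. No axiom used so far has a disputed rail on its left, so all of them are present for $y'$. Hence $A$ lies in both $W(y)$ and $W(y')$. One of the two keys contains the complement of $A$, so one of these sets contains complementary rails. This is a contradiction.

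The fixed seed thus produces the key of $\lambda$ in a satisfiable call with probability at most $2^{-k}$. A union bound over rounds, locks and seeds proves Claim 2, and the lemma follows. ∎

**Proof of Theorem 1.** Let $L+1=\lfloor d/(2k+1)\rfloor$. At least one round is always needed, so assume $L\ge0$. Take one lock $\lambda_\ell$ for each level $0\le\ell\le L$.

Define a layered system whose layer $V_\ell$ has one gate $v$ for each rail of $\lambda_\ell$, with $A_v$ being that rail. Let $S_\ell\subseteq V_\ell$ be the gates whose rails are selected. Put $I=S_0$, and $\mathrm{in}(v)=V_{\ell-1}$ for $v\in V_\ell$ with $\ell\ge1$. The forbidden sets are

- the complementary pairs, and
- the sets $\{v\}\cup S_{\ell-1}$ for $\ell\ge1$ and $v\in S_\ell$.

The gates of $V_\ell$ that are on are exactly those in $S_\ell$. Indeed, by induction, $v\in V_\ell$ is on iff $\{v\}\cup S_{\ell-1}$ contains a forbidden set. This set contains no complementary pair. The only forbidden set of the second kind that it can contain is itself, and that happens iff $v\in S_\ell$.

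The KB of this system has $(2k+1)(L+1)\le d$ DIs, none depending on the secrets. Pad it to $d$ with DIs on fresh names. Its TBox has size $O(dk)$ and is a locked TBox in which all rails are wired. Rails of level 0 have output $\neg F_0$. Rails of level $\ell\ge1$ have guard $\lambda_{\ell-1}$ and output $\bot$.

Let $v$ be the gate of the rail $A_{\lambda_L,1,0}$. By Lemma 1, $B_v\leadsto F_L$ is in the RC iff $x_{\lambda_L}[1]=1$. By Lemma 2, a procedure with at most $L$ rounds decides this with probability at most
$$\tfrac12+2sd^2\,2^{-k}\le\tfrac58<\tfrac23$$
over the secrets and its coins. So it falls below $2/3$ on some instance, and $L+1$ rounds are necessary.

For instance checking, use the ABox $\{a{:}B_v\}$. The resulting KB is satisfiable, and Proposition 1(3) applies. ∎

**Proof of Theorem 2.** Let $L=\lfloor\log(d/2)/\log(2k)\rfloor$. Take the complete $2k$-ary tree of height $L$ with root $o$. It has at most $2(2k)^L\le d$ nodes. Give each node $v$ the DI $B_v\leadsto A_v$, and identify the node with its DI. Let $\mathcal A=\{a{:}B_o\}$. Padding to $d$ DIs is harmless as before.

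For an inner node $v$, the names $A_u$ of its children are the rails of a lock $\lambda_v$, whose level is the height of those children. The name $A_o$ is one rail of a further lock of level $L$, whose other rails are fresh and unwired.

Besides the disjointness axioms, $\mathcal T_{pub}$ contains $A_v\sqsubseteq B_u$ for every child $u$ of $v$. Every $A_v$ is wired, with guard $\lambda_v$ if $v$ is an inner node. Its output is $B_w$ if $v$ has parent $w$, and $\bot$ if $v=o$.

Delete the tree edge above each node whose rail is not selected, and let $K$ be a resulting component. Chaining from $B_v$, for $v\in K$, with the DIs of $K$ reaches all descendants of $v$ in $K$. In particular it yields the key of $\lambda_v$ when $v$ is an inner node. So it reaches the parent of $v$ whenever that parent is in $K$. Hence $K$ is cohesive.

The chaining yields exactly the $A_v$ and $B_v$ for $v\in K$, and the $B_u$ for tree children $u$ of these nodes. This set contains no complementary rails, since two siblings in one component are both selected. Therefore $M_K$ is unsatisfiable iff $o\in K$ and $A_o$ is selected. Child blocks lie lower in the tree, so the components form a decomposition.

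Now apply Propositions 2(1) and 1(2). If $A_o$ is not selected, then $Z^*=\emptyset$ and the KB is satisfiable. If it is selected, then $\mathcal T^*$ contains $B_o\sqsubseteq\bot$ and the KB is unsatisfiable. Satisfiability thus reveals a secret bit of level $L$. As $L,|\Lambda|\le d$, Lemma 2 bounds the success probability of $L$ rounds by $5/8$. ∎

## Appendix C. Proofs of Section 4: Procedures

**Proof of Proposition 2.** *Item 1.* The least such $Z$ is obtained by adding qualifying blocks one at a time.

Suppose the current set $Z'$ lies in $Z^*$ and $\mathcal T_{Z'}\models M_K\sqsubseteq\bot$. By Lemma A.1(2), every member of $K$ is exceptional for $(\mathcal T^*,K)$. Since $\mathcal T^*$ entails $(Z^*)^\delta$, it is also exceptional for $(\mathcal T^*,K\setminus Z^*)$. Stability gives $K\subseteq Z^*$. Hence $Z\subseteq Z^*$.

For the converse it suffices, by Lemma A.2, to show that $Z$ is stable. Let $\emptyset\ne E\subseteq\mathcal D\setminus Z$. By acyclicity, some block $K$ meets $E$ while none of its children does. As $K$ is outside $Z$, the set $M_K$ is $\mathcal T_Z$-satisfiable. Every $f\in E$ with $\mathrm{ant}(f)\subseteq M_K$ lies in $K$, so $M_K$ is closed under $E$. For $e\in K\cap E$ we get $\mathrm{cl}_E(\mathrm{ant}(e))\subseteq M_K$. Thus $e$ is not exceptional for $(\mathcal T_Z,E)$.

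*Item 2.* If a child of $K$ lay in $Z^*$, then $\mathcal T^*\models M_K\sqsubseteq\bot$, and $K\subseteq Z^*$ by item 1.

Let $e\in K$ have the least rank $r$ in $K$. Then $K\subseteq E_r$. So $W=\mathrm{cl}_{E_r}(\mathrm{ant}(e))$ contains $M_K$, and $W$ is $\mathcal T^*$-satisfiable. Any $f$ with $\mathrm{ant}(f)\subseteq M_K$ has $\mathrm{cl}_{E_r}(\mathrm{ant}(f))\subseteq W$, and hence rank at most $r$. Thus all members of $K$ have rank $r$, and all children have rank at most $r$.

Let $r'=\mu+1$, or $r'=0$ if $K$ has no child. No child meets $E_{r'}$, so $M_K$ is closed under $E_{r'}$. Then $e$ is not exceptional for $(\mathcal T^*,E_{r'})$, which gives $r\le r'$. ∎

**Proof of Theorem 3.** *Phase 1: the decomposition.* Keep a directed graph on $\mathcal D$, initially without edges, and a set of *active* DIs, initially all of them. Let $[e]$ be the strong component of $e$. We maintain two invariants.

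- (I1) Every edge $e\to f$ satisfies $\mathrm{ant}(f)\subseteq\mathrm{cl}_{[e]}(\mathrm{ant}(e))$. Following paths inside a component shows that every component is then cohesive.
- (I2) Every component $K$ without an active member is *complete*: each $f\notin K$ with $\mathrm{ant}(f)\subseteq M_K$ receives an edge from $K$.

A round proceeds as follows. For each active $e$, let $U_e$ consist of $e$ and all vertices with a path to $e$. For every $f$, test whether $\mathrm{ant}(f)\subseteq\mathrm{cl}_{U_e}(\mathrm{ant}(e))$, and add $e\to f$ if so. In each new component with at least two active members, keep one of them active. Deactivate all other DIs.

Old edges keep (I1), because components only grow. For new edges, let $F$ be the set of members of $U_e$ whose antecedents lie in $\mathrm{cl}_{U_e}(\mathrm{ant}(e))$. This closure equals $\mathrm{cl}_F(\mathrm{ant}(e))$. Each member of $F$ reaches $e$ and now receives an edge from $e$. So $F\subseteq[e]$, and (I1) holds.

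For (I2), let $K$ be a new component left without an active member. There are two cases.

- $K$ contained no active DI during the round. Then all edges leaving its vertices are old. So $K$ is an old component, and it is complete.
- $K$ contained exactly one active DI $e$. A shortest path from any $f\in K$ to $e$ stays in $K$ and uses no edge leaving $e$, so all its edges are old. Hence $K\subseteq U_e$ and $M_K\subseteq\mathrm{cl}_{U_e}(\mathrm{ant}(e))$. The edges just added from $e$ make $K$ complete.

The number of active DIs at least halves in each round. After $\lfloor\log d\rfloor+1$ rounds none is left and all components are complete. The child relation then lies within the acyclic graph of components, so we have a decomposition.

*Phase 2: infinite ranks.* In one round, for all blocks $K$ and DIs $f$, test
$$\mathrm{ant}(f)\subseteq M_K,\qquad\mathcal T\models Y_K\sqsubseteq\bot,\qquad\mathcal T_{\{f\}}\models Y_K\sqsubseteq\bot.$$
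The answers give the child relation. By Proposition 2(1) and Lemma A.1(3), they also give $Z^*$. One more call decides whether $\langle\mathcal T^*,\mathcal A\rangle$ is satisfiable. Each round so far has $O(d^2)$ calls of size $O(m)$. This proves item 1.

*Phase 3: finite ranks.* Consider only blocks outside $Z^*$, in a fixed order. A block is *ready* if it is unranked and all its children are ranked. For $r=0,1,\dots$, until all blocks are ranked, perform stage $r$:

1. Let $E$ be the set of DIs that are unranked when the stage begins.
2. While some ready block has not been tested in this stage, take the first one. Test whether one of its members is exceptional for $(\mathcal T^*,E)$. If it is not, give the block rank $r$.

We show by induction that $E=E_r$ in stage $r$. Given this equality, every block ranked in the stage has rank $r$. Conversely, the children of a block of rank $r$ have rank at most $r$. By induction along the child relation, that block becomes ready and is ranked in the stage. So $E=E_{r+1}$ in the next stage.

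A block first becomes ready in stage $\mu$, or in stage 0 if it has no child. By Proposition 2(2) it is tested at most twice. Phase 3 is therefore a binary decision tree of depth at most $2d$.

Let $t=\lfloor\frac12\log s\rfloor$. One round can submit all the at most $2^t-1$ tests in the next $t$ levels of this tree. Their total size is $O(m\sqrt s)$, which is at most $s$ for large enough $c$. So Phase 3 takes at most $\lceil2d/t\rceil$ rounds. A last round makes the tests of Proposition 1(1) for all $r$ at once. ∎

**Proof of Theorem 4.** By Lemma A.1(4) and binary search, $O(\log d)$ tests find the first DI in a given list whose antecedent lies in $M_K$, or show that there is none. Call this a *search from $K$*.

*The decomposition.* Keep a stack $K_1,\dots,K_h$ of disjoint cohesive sets in which each $M_{K_i}$, for $i<h$, contains the antecedent of a member of $K_{i+1}$. If the stack is empty, push any unvisited DI as a singleton. Otherwise search from $K_h$ among the DIs that are outside $K_h$ and not yet output.

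- If nothing is found, pop $K_h$ and output it as a block.
- If an unvisited $f$ is found, push $\{f\}$.
- If $f\in K_j$ is found, replace $K_j,\dots,K_h$ by their union. The union is cohesive, since chaining from any of its antecedents goes around the cycle.

Each block is output after its children, so we obtain a decomposition. There are $d$ pushes, and every other step shortens the stack. Hence there are $O(d)$ searches.

*Infinite ranks.* Let $\mathcal S$ be a set of blocks. Add to $\mathcal T_Z$ the inclusions $G\sqsubseteq\exists P_K$ and $\exists P_K^-\sqsubseteq B$ for $K\in\mathcal S$ and $B\in Y_K$, with $G$ and the $P_K$ fresh. By the canonical model, $G$ is unsatisfiable iff some $Y_K$ with $K\in\mathcal S$ is $\mathcal T_Z$-unsatisfiable. Binary search thus finds the next block to add in Proposition 2(1) with $O(\log d)$ tests.

*Finite ranks.* Run Phase 3 sequentially. It remains to recognise ready blocks without knowing the whole child relation. Each block $K$ draws a uniformly random order of the other blocks. It searches for its first unranked child in that order, and searches again when that child is ranked. It is ready exactly when a search fails.

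The order in which Phase 3 ranks the blocks does not depend on these random choices. The children that $K$ finds are those ranked later than every child preceding them in its random order. They are the records of a random permutation, so their expected number is at most $1+\frac12+\dots+\frac1d$ [15]. Altogether we expect $O(d\log d)$ searches, and so $O(d\log^2d)$ tests.

*Lower bound.* Fix the DIs $Q_i\leadsto F_i$ for $0\le i<d$. Each ordering of them is turned into a clock by some role-free core TBox, and these $d!$ TBoxes give different rankings. For fixed coins, the answer sequences of an error-free procedure form a binary prefix code for them. Its average length is at least $\log d!$. ∎

## Appendix D. Proofs of Section 5: The Core Language

**Proof of Theorem 5.** *Item 1.* Membership in P is shown in [5]. For hardness, we use the P-completeness of evaluating layered monotone circuits of fan-in two [10, 11]. The circuit inputs form layer 0, each other gate reads the preceding layer, and the output $v^*$ is in the last layer $L$. We treat a gate with two identical inputs as an OR gate.

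Let $I$ be the set of true inputs. For an AND gate with inputs $u,w$, forbid $\{u,w\}$. For an OR gate $v$, forbid $\{v,u\}$ for each of its inputs $u$.

By induction on the layers, a gate is on iff it is true. If $v$ is an AND gate with inputs $u,w$, the only forbidden subset of $\{v,u,w\}$ is $\{u,w\}$. If $v$ is an OR gate, an input that is on completes a forbidden pair, whereas $\{v\}$ alone contains none.

All forbidden sets are pairs, so their axioms can be written $A_u\sqsubseteq\neg A_w$. The KB of the system is therefore a role-free core KB, computable in logarithmic space. By Lemma 1, it has $Z^*=\emptyset$, and $B_{v^*}\leadsto F_L$ is in its RC iff the circuit is false. Since P is closed under complement, subsumption is P-hard. Proposition 1(3) transfers this to instance checking.

*Item 2.* Hardness is inherited from the classical case [1]. For membership, draw an edge $e\to f$ whenever
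$$\mathcal T\models\mathrm{ant}(e)\sqcap\mathrm{con}(e)\sqsubseteq\mathrm{ant}(f).$$
This graph satisfies (I1), so its strong components are cohesive. Positive core inclusions have a single premise. Hence, if $M_K$ is satisfiable,
$$M_K=Y_K^\circ=\bigcup_{B\in Y_K}\{B\}^\circ.$$
Antecedents are single concepts, so every child of $K$ receives an edge from $K$. The components thus form a decomposition.

Draw a second graph on the blocks, with $K\to K'$ if $\mathcal T_{\{f\}}\models Y_K\sqsubseteq\bot$ for some $f\in K'$. By Proposition 2(1) and Lemma A.1(3), $Z^*$ is the union of the blocks that reach, in zero or more steps, a block $K$ with $\mathcal T\models Y_K\sqsubseteq\bot$.

Each entailment above becomes a core subsumption once its left-hand side $Y$ is replaced by a fresh name $G$ with $G\sqsubseteq B$ for $B\in Y$. So each is decidable in NL. Building the two graphs, computing $Z^*$, and checking the core KB $\langle\mathcal T^*,\mathcal A\rangle$ is a composition of a constant number of logspace computations with NL oracles. By the Immerman–Szelepcsényi theorem [12, 13], the problem is in NL. ∎
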